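# How Many Attracting Fixed Points Can a Looped Neural Network Have?

Claude

*Autonomous unpublished manuscript*

## Abstract

A looped neural network repeatedly applies one layer $x\mapsto g(Wx+b)$ on $\mathbb R^d$. Its attracting fixed points are the outputs on which it can stably settle. Ke, Li, Liang, Shi and Song gave a contraction criterion for the existence of several such points, and obtained $2^d$ of them for a quartic and for an exponential activation.

We give a sufficient condition that involves no contraction and attains the optimal exponential growth rate. If a network with $s$ neurons has $m$ nondegenerate fixed points, however unstable, then some network with $(n+1)s$ neurons and the same activation has at least $2^{-s}m^n$ attracting ones. Hence the maximum number of attracting fixed points grows at the same exponential rate as the maximum number of all nondegenerate fixed points. Every smaller rate is achieved with weight bounds, basin radius, convergence rate and noise tolerance independent of $d$. For the quartic of Ke et al. the maximum lies between $4^d/8$ and $4^d/2$, and for ReLU it lies between $2^{d-2}$ and $2^{d-1}$. In both cases the construction is optimal up to one neuron.

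## 1 INTRODUCTION

Looped transformers [GRS+23] and deep equilibrium models [BKK19] reuse one set of weights in place of many distinct layers. When such a model is run to convergence, its answer is a fixed point of the layer. If the input enters as the initial state, the number of attracting fixed points measures how many stable answers the model can give.

Ke, Li, Liang, Shi and Song [KLL+24] studied this for the layer $f(x)=g(Wx+b)$ on $\mathbb R^d$. Their general theorem (Theorem 4.1 there) finds one attracting fixed point in each of several disjoint invariant regions. It requires that, on each region, the rows $w_j$ of $W$ satisfy

$$|g'(\langle w_j,x\rangle+b_j)|\cdot\|w_j\|_1\le K<1\qquad\text{for all }j\in[d].\tag{1}$$

By weakly coupling $d$ bistable neurons, they obtain $2^d$ robust fixed points for two specific activations. This is far below the obvious ceiling: with a quartic activation, Bézout's theorem allows $4^d$ isolated fixed points. The gap leads to the question of this paper.

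> *How many of the fixed points that an activation permits can be made attracting at the same time?*

We show that stability costs nothing at the exponential scale. The Chebyshev polynomial $T_4$ illustrates the mechanism. Consider the iteration

$$u^+=u-\epsilon x_{d-1},\qquad x_1^+=T_4(u),\qquad x_i^+=T_4(x_{i-1})\quad(2\le i\le d-1).\tag{2}$$

The feedforward chain computes a function of $u$ with $4^{d-1}$ simple zeros. The slowly moving coordinate $u$ makes every second zero attracting, and this coordinate can itself be implemented by a neuron. Our general theorem carries out the same plan with an arbitrary network in place of $T_4$.

**Our contributions:**

- We turn nondegenerate fixed points of a small network into attracting fixed points of a wider one. This gives the optimal growth rate for every activation that is $C^1$ and nonconstant on some interval (Theorem 4.1).
- For a class of polynomials of degree $k$ and piecewise affine functions with $k$ pieces, we place the maximum between $\lceil k^{d-1}/2\rceil$ and $\lceil k^d/2\rceil$ (Theorem 4.3). The class includes ReLU and all quadratics and cubics.
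- We prove a robust version whose constants do not depend on the dimension. It allows perturbations of both the weights and the iterates (Theorem 4.4).
- For both activations of [KLL+24], we raise $2^d$ to $4^d/8$ (Theorems 5.1 and 5.2). For these activations, no choice of weights gives more than $3^d$ fixed points satisfying (1) (Proposition 5.3).

**Roadmap.** Section 2 discusses earlier work and the origin of our tools. Section 3 fixes the definitions. Section 4 proves the general results, and Section 5 applies them to the two activations of [KLL+24]. Section 6 lists what remains open. The appendix proves the auxiliary lemmas.

## 2 RELATED WORK

Section 2.1 covers stabilization methods, Section 2.2 constructions with neural networks, and Section 2.3 counts of stable states.

### 2.1 Fixed Point Iteration Methods

Local convergence is governed by the spectral radius of the Jacobian, by Ostrowski's theorem [OR70]. We use three known ideas for making an iteration converge. Fisher and Fuller [FF58] stabilize a matrix with nonzero leading principal minors by a diagonal scaling. Low-gain integral control [Dav76, Mor85] closes a slow feedback loop around a stable system. Schmelcher and Diakonos [SD97] locate unstable periodic orbits of a chaotic map by a damped iteration with a signed permutation as preconditioner.

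The last of these is closest in spirit to our construction. Here the damped iteration must be realized inside a single layer, with few enough neurons to preserve the growth rate.

### 2.2 Looped Neural Networks

The closest work is [KLL+24], whose model we adopt. Two feedforward techniques also enter our proof. Composition creates exponentially many oscillations [MPCB14, Tel16]. A neuron operating on a very short interval can imitate the identity, as in [KL20].

### 2.3 Counting Fixed Points of Neural Networks

Work on multistability in continuous time usually partitions the state space coordinate by coordinate. This gives $2^d$ stable equilibria for sigmoids [CLS06]. For activations with more levels, it gives $(m+1)^d$ stable equilibria out of $(2m+1)^d$ [ZZ13]. Those papers also treat delays, which we do not. Without delays, Corollary 4.2 and Remark 3.5 give at least $(2m+1)^{d-1}/2$ stable equilibria for any activation that crosses a line $2m+1$ times.

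Curto, Geneson and Morrison [CGM19] proved the upper bound $2^{d-1}$ for competitive ReLU networks. Our piecewise affine upper bound extends their observation that the index alternates between adjacent supports. Our constructions use weights of both signs, so they are not competitive networks. Our polynomial upper bound is the classical combination of Bézout's theorem with an index count, as in [DKN+93].

For random weights, the replica calculation of Takeuchi, Takahashi and Kabashima [TTK26] indicates that fixed points can be exponentially numerous while stable ones are not. Theorem 4.1 shows that this separation disappears when the weights are optimized.

## 3 PRELIMINARY

We give the notation in Section 3.1, standard facts on iterations in Section 3.2, and the quantities we study in Section 3.3.

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$. For a matrix $A$, $\rho(A)$ is its spectral radius and $\|A\|_\infty$ is its largest absolute row sum. A vector norm and its induced operator norm share one symbol. The Jacobian of $F$ is $DF$, and $F^n$ is the $n$-fold composition. A superscript $+$ denotes the next iterate. Scalar functions act on vectors entrywise.

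### 3.2 Fixed Point Methods

**Definition 3.1.** Let $F$ be $C^1$ near a fixed point $p$. We call $p$ *nondegenerate* if $\det(I-DF(p))\ne0$, and *attracting* if $\rho(DF(p))<1$. The number $\rho(DF(p))$ is the *rate* of $p$.

An attracting fixed point satisfies $\det(I-DF(p))>0$, because $\det(I-tDF(p))$ does not vanish for $t\in[0,1]$.

**Lemma 3.2** (Standard facts, see [OR70]).

- If $\rho(A)<K$, then $|A|<K$ for some norm $|\cdot|$ on $\mathbb R^d$.
- A map of a nonempty closed subset of $\mathbb R^d$ into itself that is $K$-Lipschitz in some norm, with $K<1$, has a unique fixed point in that set.

By the first fact, if $p$ has rate below $K<1$, then $\|F^t(x)-p\|_\infty\le CK^t\|x-p\|_\infty$ for some $C$ and all $x$ near $p$. Attracting fixed points therefore have the local convergence and geometric error bound that [KLL+24] derives from (1). Conversely, (1) says that $\|Df\|_\infty\le K$, so a fixed point satisfying it has rate at most $K$.

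### 3.3 Looped Neural Networks

A real number is a *smooth point* of $g:\mathbb R\to\mathbb R$ if $g$ is $C^1$ on a neighborhood of it. Our only standing assumption is that **$g$ has a smooth point $\zeta$ with $g'(\zeta)\neq0$.**

**Definition 3.3** (Looped neural network, [KLL+24]). A network with $d$ neurons is the iteration $x^{(t)}=f(x^{(t-1)};W,b)$, where

$$f(x;W,b)=g(Wx+b),\qquad W\in\mathbb R^{d\times d},\quad b\in\mathbb R^d.$$

We call a fixed point $p$ of a network nondegenerate or attracting only if, in addition, all entries of its pre-activation $z=Wp+b$ are smooth points. In that case $Df(p)=\operatorname{diag}(g'(z))W$.

**Definition 3.4** (Fixed point counts). Let $N_g(d)$ and $A_g(d)$ be the suprema, over all $W$ and $b$, of the numbers of nondegenerate and of attracting fixed points, respectively. Put

$$\Lambda_g:=\sup_{s\ge1}N_g(s)^{1/s}\in[1,\infty].$$

We will use two simple observations.

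- An *idle neuron* has bias $\zeta$ and zero incoming and outgoing weights. Adding one preserves the number of attracting fixed points, so $A_g$ is nondecreasing.
- Replacing $g(z)$ by $c_1g(c_2z+c_3)+c_4$, with $c_1c_2\ne0$, changes neither the attainable counts nor the rates. The constants are absorbed into $W$, $b$ and an affine change of the state. We call such activations *affinely equivalent*.

**Remark 3.5.** Let $p$ be attracting, with pre-activation $z$. Then every eigenvalue of $-I+W\operatorname{diag}(g'(z))$ has negative real part. So $z$ is an exponentially stable equilibrium of $\dot z=-z+Wg(z)+b$, and our lower bounds on $A_g(d)$ also hold for this continuous-time model.

## 4 MAIN RESULTS

Section 4.1 proves the general theorem. Section 4.2 gives matching upper bounds, and Section 4.3 gives the robust version.

### 4.1 General Theorem

**Theorem 4.1** (General result). For every activation $g$, the following hold.

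- Suppose some network with $s$ neurons has at least $m\ge1$ nondegenerate fixed points. Then for every $d\ge2s$,
$$A_g(d)\ \ge\ 2^{-s}\,m^{\lfloor d/s\rfloor-1}.$$
- The resulting growth rate is optimal:
$$\lim_{d\to\infty}A_g(d)^{1/d}=\lim_{d\to\infty}N_g(d)^{1/d}=\Lambda_g .$$

*Proof.* Let $(W_0,b_0)$ be the given network, with nondegenerate fixed points $p_1,\dots,p_m$. Since we can add idle neurons, it suffices to treat $d=(n+1)s$ with $n\ge1$.

**Step 1: a map with $m^n$ nondegenerate zeros.** Define $R(z)=W_0g(z)+b_0-z$ on $\mathbb R^s$. The points $q_j=W_0p_j+b_0$ are zeros of $R$, and they are distinct because $p_j=g(q_j)$. With $S_j=\operatorname{diag}(g'(q_j))$, we have

$$\det(-DR(q_j))=\det(I-W_0S_j)=\det(I-S_jW_0)\ne0,$$

where the second step is Sylvester's identity and the last is nondegeneracy.

By the inverse function theorem, there are disjoint bounded open sets $U_j\ni q_j$ that $R$ maps diffeomorphically onto one common open ball centered at $0$. We take them so small that all entries of their points are smooth points. Put $H=\Gamma R$, with $\Gamma>0$ large. Then $H$ maps each $U_j$ diffeomorphically onto a ball containing $\{0\}\cup U_1\cup\dots\cup U_m$.

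For a word $\omega\in[m]^n$, define

$$z_{n+1}=0,\qquad z_i=(H|_{U_{\omega_i}})^{-1}(z_{i+1})\quad(i=n,\dots,1),\qquad u_\omega=z_1 .$$

Then $H^{i-1}(u_\omega)\in U_{\omega_i}$ for all $i\in[n]$, so the $m^n$ points $u_\omega$ are distinct. Moreover $H^n(u_\omega)=0$, and $J_\omega:=D(H^n)(u_\omega)$ is invertible.

**Step 2: computing $H^n$ with $ns$ neurons.** Use the state $(u,x)$, where $x=(x_1,\dots,x_n)$ and $u,x_i\in\mathbb R^s$. Define affine functions of the state by

$$\ell_1=u,\qquad \ell_{i+1}=\Gamma(W_0x_i+b_0-\ell_i)\quad(i\in[n]).$$

The function $\ell_i$ depends only on $u,x_1,\dots,x_{i-1}$. The term $-\ell_i$ is absorbed into the weights and costs no neurons.

For $P\in\mathbb R^{s\times s}$ and $\epsilon>0$, consider the iteration

$$u^+=u-\epsilon P\,\ell_{n+1}(u,x),\qquad x_i^+=g(\ell_i(u,x))\quad(i\in[n]).\tag{3}$$

For fixed $u$, the equations $x_i=g(\ell_i(u,x))$ are triangular and have a unique solution $x(u)$. By induction on $i$,

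$$\ell_i(u,x(u))=H^{i-1}(u)\qquad(i\in[n+1]).\tag{4}$$

Hence each $(u_\omega,x(u_\omega))$ is a fixed point of (3), whatever $P$ and $\epsilon$ are. At this point, $g$ is evaluated only at smooth points.

**Step 3: stabilization.** The Jacobian of (3) at this fixed point is

$$\begin{pmatrix}I-\epsilon PX&-\epsilon PY\\ E&Q\end{pmatrix}.$$

Here $X,Y$ are the derivatives of $\ell_{n+1}$ in $u$ and $x$, and $E,Q$ are the derivatives of $x^+$ in $u$ and $x$. None of these four matrices depends on $\epsilon$ or $P$, and $Q$ is strictly lower triangular.

Differentiating the equations for $x(u)$ gives $Dx(u_\omega)=(I-Q)^{-1}E$. Differentiating (4) with $i=n+1$ then gives

$$X+Y(I-Q)^{-1}E=J_\omega .$$

By Lemma A.3, there is a single matrix $P$ such that $PJ_\omega$ has only positive real eigenvalues for at least $2^{-s}m^n$ words $\omega$. Apply Lemma A.2 with $PX,PY$ in place of $X,Y$. It shows that each corresponding fixed point is attracting for all sufficiently small $\epsilon$. There are finitely many words, so one $\epsilon$ serves them all.

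**Step 4: removing the linear coordinates.** The $s$ coordinates of $u$ are updated by affine functions. Lemma A.4 replaces each of them by one neuron with activation $g$, without losing any of these attracting fixed points. The resulting network has $(n+1)s$ neurons, which proves the first statement.

For the second statement, take any $s$ and any integer $1\le m\le N_g(s)$. The first statement gives $\liminf_d A_g(d)^{1/d}\ge m^{1/s}$. Taking the supremum gives $\liminf_dA_g(d)^{1/d}\ge\Lambda_g$. In the other direction, $A_g(d)^{1/d}\le N_g(d)^{1/d}\le\Lambda_g$ for every $d$. ∎

When $s=1$, the hypothesis can be read off the graph of $g$. Say that $g$ *crosses a line $k$ times* if, for some $\alpha,\beta\in\mathbb R$, there are $k$ distinct smooth points $z$ with $g(z)=\alpha z+\beta$ and $g'(z)\ne\alpha$.

**Corollary 4.2.** If $g$ crosses a line $k\ge1$ times, then $\Lambda_g\ge k$ and $A_g(d)\ge\lceil k^{d-1}/2\rceil$ for all $d\ge2$.

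*Proof.* By the implicit function theorem, the crossings survive a small change of $\alpha$. So we may assume $\alpha\ne0$. Each crossing $z$ then gives a nondegenerate fixed point $\alpha z+\beta$ of the neuron $x\mapsto g((x-\beta)/\alpha)$. Apply Theorem 4.1 with $s=1$ and $m=k$. ∎

### 4.2 Optimality up to One Neuron

**Theorem 4.3** (Matching bounds). Let $k\ge2$, and assume:

- $g$ is a polynomial of degree $k$, or a continuous piecewise affine function with $k$ maximal pieces;
- $g$ crosses a line $k$ times.

Then $\Lambda_g=k$, and for all $d\ge2$,

$$\lceil k^{d-1}/2\rceil\ \le\ A_g(d)\ \le\ \lceil k^{d}/2\rceil .$$

The upper bound needs only the first assumption.

*Proof.* The lower bound is Corollary 4.2, and $\Lambda_g=k$ follows from the two bounds and Theorem 4.1. For the upper bound, fix $M$ attracting fixed points of a network.

**Polynomial case.** The map $p\mapsto Wp+b$ is a bijection from the fixed points to the solutions of $\Phi(z)=b$, where $\Phi(z)=z-Wg(z)$. At corresponding points, $\det D\Phi(z)=\det(I-Df(p))$.

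By Lemma A.1, the $M$ points survive small changes of $W$ and $b$. We may therefore assume that $W$ is invertible. By Sard's theorem, we may also assume that $b$ is a regular value of $\Phi$.

Let $n_+$ and $n_-$ count the real solutions with positive and negative Jacobian determinant. These are isolated complex solutions of $d$ equations of degree $k$. Bézout's theorem gives $n_++n_-\le k^d$.

Let $c$ be the leading coefficient of $g$. The leading part of $\Phi$ is $-cWz^k$, which vanishes only at $0$. Scaling the lower-order terms to zero is therefore a proper homotopy. The entrywise map $z\mapsto z^k$ has Brouwer degree $0$ or $1$, so $n_+-n_-=\deg\Phi\le1$. Thus

$$M\le n_+\le\lfloor(k^d+1)/2\rfloor=\lceil k^d/2\rceil,$$

where the first step holds because attracting points have positive determinant, and the second adds the two inequalities for $n_\pm$.

**Piecewise affine case.** Label each attracting fixed point by the element of $[k]^d$ that lists the pieces containing its pre-activations. Let $p\ne\tilde p$ be two such points, with pre-activations $z,\tilde z$. Let $S$ be the diagonal matrix of secant slopes of $g$ between $z_j$ and $\tilde z_j$, with $S_{jj}=g'(z_j)$ when they coincide. Then

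$$p-\tilde p=SW(p-\tilde p),\tag{5}$$

so $\det(I-SW)=0$.

Suppose the labels are equal, or differ by $1$ in a single coordinate. Then $S$ is a convex combination of $\operatorname{diag}(g'(z))$ and $\operatorname{diag}(g'(\tilde z))$, and these two matrices differ in at most one entry. The determinant $\det(I-SW)$ is affine in that entry and is positive at both ends. This is a contradiction.

The labels are therefore distinct and pairwise nonadjacent in the grid graph on $[k]^d$. This graph has a Hamiltonian path, so $M\le\lceil k^d/2\rceil$. ∎

Thus our construction with $d+1$ neurons has at least as many attracting fixed points as any network with $d$ neurons. The theorem covers:

- every quadratic;
- every cubic, using a suitable line through the inflection point;
- every polynomial of degree at least two whose roots are all real and simple;
- ReLU, using the line $1+z/2$, which gives $2^{d-2}\le A_{\rm ReLU}(d)\le2^{d-1}$.

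### 4.3 Perturbed Fixed Point Iteration

In Theorem 4.1, the basins of attraction may shrink as $d$ grows. An arbitrarily small loss in the base of the exponential prevents this.

**Theorem 4.4** (Robust version). Let $0<a<\Lambda_g$. There are constants $K\in(0,1)$ and $C,r,d_0>0$, depending only on $g$ and $a$, with the following property. For every $d\ge d_0$, there are $W,b$ with $\|W\|_\infty,\|b\|_\infty\le C$ such that, whenever $\|\widetilde W-W\|_\infty\le r$ and $\|\tilde b-b\|_\infty\le r$:

- The layer $\tilde f=f(\cdot\,;\widetilde W,\tilde b)$ has a set of at least $a^d$ attracting fixed points in $[-C,C]^d$, with pairwise $\ell_\infty$ distances at least $r$.
- Let $p$ belong to this set, and let $x^{(t)}=\tilde f(x^{(t-1)})+h^{(t)}$, where $\|x^{(0)}-p\|_\infty\le r$ and $\|h^{(t)}\|_\infty\le\eta\le r$ for all $t$. Then
$$\|x^{(t)}-p\|_\infty\le C\big(K^t\|x^{(0)}-p\|_\infty+\eta\big)\qquad\text{for all }t\ge0.$$

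Moreover, suppose some network with $s$ neurons has more than $a^s$ fixed points of rate below $K_*\le1$. Then the constants can be chosen, still independently of $d$, with $K<K_*$.

*Proof.* Fix a network with $s$ neurons and $M>a^s$ fixed points of rate below $K_*$. For $K_*=1$, such a network exists by Theorem 4.1. Choose $K_0<K<K_*$ such that all $M$ rates are below $K_0$.

Let $f=f(\cdot\,;W,b)$ consist of $\lfloor d/s\rfloor$ uncoupled copies of this network, padded with idle neurons. It has $M^{\lfloor d/s\rfloor}$ product fixed points $\bar p$, and this number is at least $a^d$ for large $d$. The norms $\|W\|_\infty$, $\|b\|_\infty$ and $\|\bar p\|_\infty$ are bounded independently of $d$. All constants below are independent of $d$ and $\bar p$.

For each of the finitely many fixed points of a block, including the idle block, choose a norm in which the Jacobian has norm at most $K_0$ (Lemma 3.2). Scale it to dominate $\|\cdot\|_\infty$. Given $\bar p$, let $|\cdot|$ be the maximum of the corresponding block norms. Then, for some constant $c$,

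$$\|v\|_\infty\le|v|\le c\|v\|_\infty\quad\text{for all }v,\qquad|Df(\bar p)|\le K_0 .$$

Suppose that $\|x-\bar p\|_\infty$, $\|\widetilde W-W\|_\infty$ and $\|\tilde b-b\|_\infty$ are all at most $\sigma\le1$. Then $\widetilde Wx+\tilde b$ is within $O(\sigma)$ of $W\bar p+b$ in every entry. The entries of $W\bar p+b$ lie in a fixed finite set of smooth points. Hence, for small $\sigma$, the map $\tilde f$ is $C^1$ near $x$, and $\|D\tilde f(x)-Df(\bar p)\|_\infty\to0$ uniformly as $\sigma\to0$.

Fix $\sigma$ so that this difference is at most $(K-K_0)/c$, and so that distinct points $\bar p$ are at $\ell_\infty$ distance at least $3\sigma$. Then $|D\tilde f|\le K$ on the ball $|x-\bar p|\le\sigma$, so $\tilde f$ is $K$-Lipschitz there.

If the parameters move by at most $r\le\sigma$, then $|\tilde f(\bar p)-\bar p|\le c_1r$ for a constant $c_1$. Choose $r\le\sigma$ with

$$c_1r\le(1-K)\frac\sigma2,\qquad cr+\frac{cr}{1-K}\le\frac\sigma2 .$$

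By the first inequality, $\tilde f$ maps the ball $|x-\bar p|\le\sigma/2$ into itself. Lemma 3.2 gives a fixed point $p$ in this ball, and its rate is at most $K$. This proves the first statement.

The ball $|x-p|\le\sigma/2$ lies inside the ball on which $\tilde f$ is $K$-Lipschitz, and it contains $x^{(0)}$. By induction on $t$,

$$|x^{(t)}-p|\le K|x^{(t-1)}-p|+c\eta\le K^t|x^{(0)}-p|+c\eta\sum_{i=0}^{t-1}K^i\le\frac\sigma2,$$

where the first step uses the Lipschitz bound, the second the induction hypothesis, and the third the choice of $r$. Returning to $\|\cdot\|_\infty$ proves the second statement for any $C\ge c/(1-K)$. ∎

## 5 CASE STUDY

After expansion, the two activations in Theorems 5.1 and 5.2 of [KLL+24] are

$$g_{\rm poly}(z)=-\tfrac25(z-C_1)^4+\tfrac32(z-C_1)^2,\qquad C_1=\sqrt{(15+\sqrt{65})/8},$$

$$g_{\exp}(z)=\exp\!\big(z^3-(2+3C_2)z^2+(3C_2^2+4C_2)z+\ln2\big)-1,\qquad C_2=-2.15 .$$

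Those theorems state that each admits $2^d$ robust fixed points, with a convergence rate below $0.9$. For the quartic, we determine the maximum up to a constant factor. We also show that this order of growth does not require exponentially slow convergence.

**Theorem 5.1** (Polynomial activation). For $g=g_{\rm poly}$ and $d\ge2$:

- $4^d/8\le A_g(d)\le4^d/2$.
- Some network with $d$ neurons has at least $4^d/16$ fixed points of rate below $1-\frac1{4d}$.
- Theorem 4.4 holds for every $a<4$. For $a=2.16$, it holds with $K<0.9$.

*Proof.* Let $T_N$ be the Chebyshev polynomial defined by $T_N(\cos\theta)=\cos N\theta$, so that $T_4(y)=8y^4-8y^2+1$. Direct substitution gives

$$g_{\rm poly}\big(C_1+\tfrac{\sqrt{15}}2\,y\big)=\tfrac{45}{64}\big(1-T_4(y)\big).$$

So $g_{\rm poly}$ is affinely equivalent to $T_4$, which has four simple real roots. Theorem 4.3 gives the first statement and $\Lambda_g=4$. Theorem 4.4 therefore applies to every $a<4$.

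The second statement is the first part of Lemma B.2. The second part of that lemma gives a network with five neurons and $48>2.16^5$ fixed points of rate below $0.9$. The last clause of Theorem 4.4 completes the proof. ∎

**Theorem 5.2** (Exponential activation). For $g=g_{\exp}$ and $d\ge2$:

- $A_g(d)\ge4^d/8$.
- Theorem 4.4 holds for every $a<4$.

*Proof.* By Lemma C.1, $g_{\exp}$ crosses a line four times. Apply Corollary 4.2 and Theorem 4.4. ∎

These counts cannot be reached through criterion (1), however the weights are chosen.

**Proposition 5.3** (Limit of the contraction criterion). Let $g$ be $g_{\rm poly}$ or $g_{\exp}$. For every $W$ and $b$, at most $3^d$ fixed points satisfy (1).

*Proof.* The real line is a union of three intervals on each of which $g'$ is monotone. For the quartic, this holds because $g''$ is quadratic. For the exponential, it follows from Lemma C.1.

Let $p,\tilde p$ be fixed points satisfying (1), and suppose that for every $j$ their pre-activations $z_j,\tilde z_j$ lie in the same interval. Each secant slope $S_{jj}$ in (5) then lies between $g'(z_j)$ and $g'(\tilde z_j)$. Hence $\|SW\|_\infty<1$, and (5) forces $p=\tilde p$. There are $3^d$ choices of intervals. ∎

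## 6 CONCLUSION

When the weights are optimized, attracting fixed points of looped networks are as numerous as all nondegenerate fixed points at the exponential scale. Nearly the same growth is possible with robustness constants that do not depend on the dimension. For ReLU and for the quartic of [KLL+24], our construction wastes at most one neuron.

Three questions remain open. We have not closed the factor $k$ in Theorem 4.3. We have not evaluated $\Lambda_g$ for the exponential activation, beyond showing that it is at least $4$. Finally, our constants in Theorem 4.4 may deteriorate as $a$ approaches $\Lambda_g$, and we do not know the best growth rate for a prescribed $K<1$.

## References

[BKK19] S. Bai, J. Z. Kolter, and V. Koltun. Deep equilibrium models. *NeurIPS*, 2019.

[CGM19] C. Curto, J. Geneson, and K. Morrison. Fixed points of competitive threshold-linear networks. *Neural Computation* 31:94–155, 2019.

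[CLS06] C.-Y. Cheng, K.-H. Lin, and C.-W. Shih. Multistability in recurrent neural networks. *SIAM J. Appl. Math.* 66:1301–1320, 2006.

[Dav76] E. J. Davison. Multivariable tuning regulators: the feedforward and robust control of a general servomechanism problem. *IEEE Trans. Automat. Control* 21, 1976.

[DKN+93] A. Durfee, N. Kronenfeld, H. Munson, J. Roy, and I. Westby. Counting critical points of real polynomials in two variables. *Amer. Math. Monthly* 100, 1993.

[FF58] M. E. Fisher and A. T. Fuller. On the stabilization of matrices and the convergence of linear iterative processes. *Proc. Cambridge Philos. Soc.* 54, 1958.

[GRS+23] A. Giannou, S. Rajput, J. Sohn, K. Lee, J. D. Lee, and D. Papailiopoulos. Looped transformers as programmable computers. *ICML*, 2023.

[KL20] P. Kidger and T. Lyons. Universal approximation with deep narrow networks. *COLT*, 2020.

[KLL+24] Y. Ke, X. Li, Y. Liang, Z. Shi, and Z. Song. Advancing the understanding of fixed point iterations in deep neural networks: a detailed analytical study. arXiv:2410.11279, 2024.

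[Mor85] M. Morari. Robust stability of systems with integral control. *IEEE Trans. Automat. Control* 30, 1985.

[MPCB14] G. Montúfar, R. Pascanu, K. Cho, and Y. Bengio. On the number of linear regions of deep neural networks. *NeurIPS*, 2014.

[OR70] J. M. Ortega and W. C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, 1970.

[SD97] P. Schmelcher and F. K. Diakonos. Detecting unstable periodic orbits of chaotic dynamical systems. *Phys. Rev. Lett.* 78, 1997.

[Tel16] M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

[TTK26] S. Takeuchi, T. Takahashi, and Y. Kabashima. Counting fixed points in partially symmetric randomly coupled dynamics: a replica approach. arXiv:2612.36818, 2026.

[ZZ13] Z. Zeng and W. X. Zheng. Multistability of two kinds of recurrent neural networks with activation functions symmetrical about the origin on the phase plane. *IEEE Trans. Neural Netw. Learn. Syst.* 24:1749–1762, 2013.

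# Appendix

**Roadmap.** Section A proves the tools used in Section 4. Sections B and C contain the computations for the polynomial and exponential activations.

## A TOOLS OF FIXED POINT METHODS

### A.1 Persistence

**Lemma A.1.** Let $p$ be a fixed point of $F$ of rate below $K\le1$. Suppose that $F_\delta\to F$ in $C^1$ on a neighborhood of $p$ as $\delta\to0$. Then any given neighborhood of $p$ contains, for all small $\delta$, a fixed point of $F_\delta$ of rate below $K$.

*Proof.* By Lemma 3.2, there are $K'<K$ and a norm with $|DF(p)|<K'$. Take a small closed ball of radius $r$ about $p$ on which $|DF|<K'$. For small $\delta$, we have $|DF_\delta|\le K'$ on this ball and $|F_\delta(p)-p|\le(1-K')r$. So $F_\delta$ is a contraction of the ball into itself, and its fixed point has rate at most $K'$. ∎

### A.2 Slow Feedback

The next lemma is a discrete-time form of the low-gain principle of [Dav76, Mor85].

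**Lemma A.2.** Let $X,Y,E,Q$ be real matrices of compatible sizes. Assume:

- $Q$ is nilpotent;
- every eigenvalue of $X+Y(I-Q)^{-1}E$ has positive real part.

Then for all sufficiently small $\epsilon>0$,

$$\rho\begin{pmatrix}I-\epsilon X&-\epsilon Y\\E&Q\end{pmatrix}<1 .$$

*Proof.* Put $G(\lambda)=X+Y(\lambda I-Q)^{-1}E$. This is a polynomial in $1/\lambda$, so it is continuous and bounded on $|\lambda|\ge1$.

Suppose that along a sequence $\epsilon_i\downarrow0$ the matrix has eigenvalues $\lambda_i$ with $|\lambda_i|\ge1$. The Schur complement formula gives

$$\det\big((\lambda_i-1)I+\epsilon_iG(\lambda_i)\big)=0 .$$

So $\mu_i=(1-\lambda_i)/\epsilon_i$ is an eigenvalue of $G(\lambda_i)$. The $\mu_i$ are therefore bounded, and $\lambda_i\to1$. Along a subsequence, $\mu_i$ converges to an eigenvalue $\mu$ of $G(1)$.

The inequality $|1-\epsilon_i\mu_i|^2\ge1$ gives $\operatorname{Re}\mu_i\le\epsilon_i|\mu_i|^2/2$. Hence $\operatorname{Re}\mu\le0$, contrary to the second assumption. ∎

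### A.3 One Preconditioner for Many Matrices

We combine the scaling of Fisher and Fuller [FF58] with the pigeonhole principle.

**Lemma A.3.** Let $J_1,\dots,J_M\in\mathbb R^{s\times s}$ be invertible. There is $P\in\mathbb R^{s\times s}$ such that $PJ_l$ has only positive real eigenvalues for at least $2^{-s}M$ indices $l$.

*Proof.* Let $\Delta_j$ denote the leading principal minor of order $j$, with $\Delta_0=1$. Each $\Delta_j(P_0J_l)$ is a nonzero polynomial in $P_0$, since it equals $1$ at $P_0=J_l^{-1}$. Choose $P_0$ so that none of these polynomials vanishes.

At least $2^{-s}M$ indices share one sign vector $(\sigma_j)_{j\in[s]}=(\operatorname{sgn}\Delta_j(P_0J_l))_{j\in[s]}$. Put $\sigma_0=1$ and $\Sigma=\operatorname{diag}(\sigma_{j-1}\sigma_j)_{j\in[s]}$. For each of these indices, $B=\Sigma P_0J_l$ has positive leading principal minors.

Let $Z_t=\operatorname{diag}(1,t,\dots,t^{s-1})$. Expanding in principal minors gives, as $t\downarrow0$,

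$$\det(\mu I-Z_tB)=\sum_{j=0}^s(-1)^j\,t^{j(j-1)/2}\big(\Delta_j(B)+O(t)\big)\mu^{s-j}.$$

Substitute $\mu=t^{i-1/2}$, where $i\in\{0,\dots,s\}$. The exponent of $t$ in term $j$ becomes

$$\tfrac12j(j-1)+(i-\tfrac12)(s-j)=\tfrac12(j-i)^2-\tfrac12i^2+(i-\tfrac12)s .$$

This is uniquely minimized at $j=i$, so the determinant has sign $(-1)^i$ for small $t$. The characteristic polynomial thus changes sign $s$ times on $(0,\infty)$, and all its roots are positive. Take $P=Z_t\Sigma P_0$, with $t$ small enough for all the selected indices. ∎

### A.4 Replacing Linear Coordinates by Neurons

**Lemma A.4.** Let $\ell_1,\dots,\ell_d:\mathbb R^d\to\mathbb R$ be affine, and let $\mathcal I\subseteq[d]$. Define $F_j=\ell_j$ for $j\in\mathcal I$, and $F_j=g\circ\ell_j$ otherwise. Suppose $F$ has $M<\infty$ fixed points of rate below $K\le1$, at which $g$ is evaluated only at smooth points. Then some network with $d$ neurons has at least $M$ attracting fixed points of rate below $K$.

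*Proof.* Put

$$\phi_\delta(v)=\frac{g(\zeta+\delta v)-g(\zeta)}{\delta g'(\zeta)} .$$

We have $\phi_\delta(0)=0$, and $\phi_\delta'(v)=g'(\zeta+\delta v)/g'(\zeta)\to1$ uniformly on bounded sets as $\delta\to0$.

Define $F_\delta$ by replacing $\ell_j$ with $\phi_\delta\circ\ell_j$ for $j\in\mathcal I$. Then $F_\delta\to F$ in $C^1$ near the given fixed points. By Lemma A.1, for small $\delta>0$ the map $F_\delta$ has $M$ distinct fixed points near them, all of rate below $K$.

Change coordinates by $x_j=g(\zeta)+\delta g'(\zeta)y_j$ for $j\in\mathcal I$, and $x_j=y_j$ otherwise. The iteration $y^+=F_\delta(y)$ becomes

$$x_j^+=g(\zeta+\delta\ell_j(y))\quad(j\in\mathcal I),\qquad x_j^+=g(\ell_j(y))\quad(j\notin\mathcal I).$$

Since $y$ is an affine function of $x$, this has the form $x^+=g(Wx+b)$. The change of coordinates preserves rates. For small $\delta$, the pre-activations at the new fixed points are smooth points, because the set of smooth points is open. ∎

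## B CASE STUDY: POLYNOMIAL ACTIVATION

We first locate the roots of the characteristic polynomials that arise from (2).

**Lemma B.1.** Let $n\ge1$, $\psi(x)=x^n(1-x)$ and $\rho_0=n/(n+1)$. Suppose $\rho_0<K<1$ and $\psi(K)<\gamma<\psi(\rho_0)$. Then every root of $\lambda^n(\lambda-1)+\gamma$ has modulus below $K$.

*Proof.* On the circle $|\lambda|=\rho_0$, we have $|\lambda^n(\lambda-1)|\ge\psi(\rho_0)>\gamma$. By Rouché's theorem, $n$ of the $n+1$ roots lie inside this circle. By the intermediate value theorem, the remaining root lies in $(\rho_0,K)$. ∎

**Lemma B.2.** For the activation $T_4$:

- for every $d\ge2$, some network with $d$ neurons has at least $4^{d-2}$ fixed points of rate below $1-\frac1{4d}$;
- some network with $5$ neurons has at least $48$ fixed points of rate below $0.9$.

*Proof.* By Lemma A.4, it suffices to find these fixed points for the iteration (2). Put $n=d-1$ and $N=4^n$. The $n$-fold composition of $T_4$ is $T_N$, so the fixed points of (2) correspond to the zeros of $T_N$. These zeros and the derivatives there are

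$$u_j=\cos\theta_j,\qquad\theta_j=\frac{(2j-1)\pi}{2N},\qquad T_N'(u_j)=\frac{(-1)^{j-1}N}{\sin\theta_j}\qquad(j\in[N]).$$

The Jacobian of (2) consists of one diagonal entry equal to $1$ and one cycle through all $n+1$ coordinates. By the chain rule, the entries on this cycle have product $-\epsilon T_N'(u_j)$. For odd $j$, the characteristic polynomial is therefore

$$\lambda^n(\lambda-1)+\gamma_j,\qquad\gamma_j=\frac{\epsilon N}{\sin\theta_j}.$$

For the first part, take $\epsilon N=\frac1{4d}$ and $K=1-\frac1{4d}$. There are $N/4=4^{d-2}$ odd indices with $N/4<j\le3N/4$. For each of them, $\theta_j\in(\pi/4,3\pi/4)$, and

$$\psi(K)<\frac1{4d}\le\gamma_j<\frac{\sqrt2}{4d}<\frac1{ed}<\psi(\rho_0),$$

where the last step uses $\psi(\rho_0)=(1+1/n)^{-n}/d$. So Lemma B.1 applies.

For the second part, we have $n=4$ and $N=256$. Take $\epsilon N=0.067$. There are $48$ odd indices with $81\le j\le176$. For each of them, $\theta_j\in(5\pi/16,11\pi/16)$, so $\sin\theta_j>0.83$. Hence

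$$\psi(0.9)=0.06561<0.067\le\gamma_j<0.081<0.08192=\psi(0.8).$$

Lemma B.1 applies with $K=0.9$. ∎

## C CASE STUDY: EXPONENTIAL ACTIVATION

**Lemma C.1.** The function $g_{\exp}$ crosses a line four times, and its second derivative has exactly two real zeros.

*Proof.* Let $\varphi(y)=\exp(y^3-2y^2)$. Then $g_{\exp}(y+C_2)=2e^{C_2^3+2C_2^2}\varphi(y)-1$, so it suffices to prove both claims for $\varphi$.

We have $\varphi'(y)=(3y^2-4y)\varphi(y)$. Thus $\varphi$ increases from $0$ to $1$ on $(-\infty,0]$, decreases to $e^{-32/27}<1/2$ on $[0,4/3]$, and then increases to infinity. It crosses the level $1/2$ three times with nonzero derivative. These three crossings persist for the line $1/2+\tau y$ when $\tau>0$ is small.

For the fourth crossing, consider $h(y)=\varphi(y)-1/2-\tau y$ on $[-1/\tau,-1/(4\tau)]$. At the left endpoint, $h=\varphi+1/2>0$. At the right endpoint, $h=\varphi-1/4<0$ for small $\tau$. Throughout the interval, for small $\tau$,

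$$\varphi'(y)\le4\tau|y|\varphi'(y)<\tau,$$

where the first step uses $|y|\ge1/(4\tau)$, and the second uses $|y|\varphi'(y)\to0$ as $y\to-\infty$. So $h$ has a zero in this interval at which $h'<0$. For small $\tau$, it is distinct from the other three crossings.

Finally, $\varphi''=q\varphi$, where $q(y)=(3y^2-4y)^2+6y-4$. On $(-\infty,0]$, the function $q$ is convex, tends to $+\infty$ at $-\infty$, and has $q(0)=-4$. So it has exactly one zero there. On $[0,2/3]$, it increases strictly from $-4$ to $16/9$, which gives a second zero. For $y>2/3$, it is positive. ∎
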